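# A Calculus Proof that the Fuchs Condition Characterizes Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a signal $y=Ax_0$ be built from the columns of a real matrix $A$. Basis Pursuit recovers $x_0$ when every other representation of $y$ has larger $\ell_1$ norm. Fuchs gave a sufficient condition for this, and Plumbley showed that it is also necessary. The earlier proofs of necessity that we know rest on duality, separation or subdifferential calculus. We give a short proof that uses none of these. We minimize one explicit smooth function over the null space of $A$, and read off the required dual vector from its gradient. The standard form of the theorem and its two polytope forms follow.

**Keywords:** Sparse representations, Basis Pursuit, dual certificates, smoothing, polytopes.

## I. Introduction

Let $A$ be a real $d\times n$ matrix, whose columns $a_1,\dots,a_n$ we call *atoms*. A signal $y$ may have many representations $y=Ax$. Basis Pursuit [1] looks for a sparse one by solving

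$$
\min_x \|x\|_1 \quad\text{such that}\quad Ax=y. \tag{P1}
$$

Fix $x_0\in\mathbb R^n$ and put $y=Ax_0$. Following [2], we call $x_0$ *$\ell_1$-unique-optimal* if it is the only minimizer of (P1).

We write $S$ for the support of $x_0$, $m$ for its size, and $A_{\rm opt}$ for the matrix with columns $a_j$, $j\in S$. We put $s=\operatorname{sign}(x_0)$, with $s_j=0$ for $j\notin S$.

### A. Recovery conditions and their proofs

Call $c\in\mathbb R^d$ a *certificate* for $x_0$ if

$$
a_j^Tc=s_j\quad (j\in S),\qquad |a_j^Tc|<1\quad (j\notin S). \tag{1}
$$

**Theorem I.1 (Fuchs [3], Plumbley [2]: Fuchs Condition).** *The vector $x_0$ is $\ell_1$-unique-optimal if and only if $A_{\rm opt}$ has full column rank and a certificate exists.*

Nothing is assumed about the rank of $A$, the lengths of the atoms, or $m$. Sufficiency is due to Fuchs. The equivalence is the main theorem of [2] (Theorem IV.1 and Corollary IV.3).

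The difficulty lies in producing a certificate, and above all in making its inequalities strict. Plumbley takes, for each unused signed atom, a dual optimum at which that atom's constraint is slack, and then averages. The existence of these optima is the strict complementarity theorem of linear programming, on which Zhao [4] also relies. Zhang, Yin and Cheng [5] apply strong duality twice, once to find a dual optimum and once to perturb it. Foucart and Rauhut [6, Sec. 4.4] pass through a null space condition and then use convex duality. Mousavi and Shen [7] use a theorem of the alternative derived from strong duality. An infinite-dimensional version is due to Grasmair, Haltmeier and Scherzer [8].

The shortest earlier proof that we know is Gilbert's [9]. It uses the fact that a point is the unique minimizer of a polyhedral convex function exactly when zero is interior to the subdifferential there. It also needs the rules for the subdifferential of a sum and for the relative interior of a sum.

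The proof below needs only three facts:

1. A continuous function on a nonempty compact set has a minimum.
2. At a minimum of a smooth function over a subspace, the gradient is orthogonal to that subspace.
3. A vector orthogonal to $\ker A$ has the form $A^Tc$.

Strictness needs no separate argument. It holds because the slope of $\sqrt{1+t^2}$ always lies strictly between $-1$ and $1$.

The ingredients have precedents. Multipliers are obtained from the gradient of an auxiliary smooth function in Borwein and Lewis's proof of Gordan's theorem [10, Sec. 2.2], and in Rogers's construction of martingale measures [11]. The function $\sqrt{1+t^2}$ is a familiar smooth substitute for $|t|$ (see e.g. [12]). In [5] a logarithmic barrier is proposed for computing a certificate when one exists. Our contribution is to obtain existence by smoothing the null space condition, a step we have not found in the literature.

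Section II proves the null space condition. Section III proves Theorem I.1 and then derives the other forms in which it appears in [2].

## II. Null Vectors and Sparse Recovery

The competitors of $x_0$ in (P1) are the vectors $x_0+h$ with $h\in\ker A$. The first-order change in the norm is

$$
g(h)=s^Th+\sum_{j\notin S}|h_j|.
$$

The following lemma is standard [6, Sec. 4.4].

**Lemma II.1 (Null space condition).** *The vector $x_0$ is $\ell_1$-unique-optimal if and only if*

$$
g(h)>0\quad\text{for all nonzero } h\in\ker A. \tag{2}
$$

*Proof.* For $j\in S$ we have $|x_{0,j}+h_j|\ge |x_{0,j}|+s_jh_j$, with equality when $|h_j|\le|x_{0,j}|$. Hence

$$
\|x_0+h\|_1-\|x_0\|_1\ge g(h),
$$

with equality for all small $h$. The inequality shows that (2) implies uniqueness. The equality shows that uniqueness implies (2) for small $h$, and hence for all $h$, since $g(th)=tg(h)$ for $t>0$. ∎

## III. The Fuchs Condition

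*Proof of Theorem I.1.* By Lemma II.1 it is enough to prove the following two claims.

**Claim 1: If (2) holds, then a certificate exists.** Round off the corners of $g$ by setting

$$
f(h)=s^Th+\sum_{j\notin S}\sqrt{1+h_j^2}.
$$

Since $g$ is continuous and positive on the unit sphere of $\ker A$, there is a $\gamma>0$ such that

$$
f(h)\ge g(h)\ge\gamma\|h\|_2\qquad (h\in\ker A).
$$

(Any $\gamma$ will do if $\ker A=\{0\}$.) The set $\{h\in\ker A: f(h)\le f(0)\}$ is therefore compact, so $f$ attains its minimum over $\ker A$ at some point $z$. The gradient $\nabla f(z)$ is orthogonal to $\ker A$, so it equals $A^Tc$ for some $c$. In components,

$$
a_j^Tc=s_j\quad(j\in S),\qquad a_j^Tc=\frac{z_j}{\sqrt{1+z_j^2}}\in(-1,1)\quad(j\notin S).
$$

This is (1).

**Claim 2: If a certificate $c$ exists, then (2) holds if and only if $A_{\rm opt}$ has full column rank.** For $h\in\ker A$,

$$
g(h)=g(h)-c^TAh=\sum_{j\notin S}\bigl(|h_j|-(a_j^Tc)\,h_j\bigr).
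$$

The $j$th term is positive if $h_j\ne0$, and zero otherwise. So (2) says exactly that no nonzero null vector is supported in $S$, which is the rank condition. ∎

This completes the proof of the main theorem. Its condition involves $x_0$ only through $s$, so recovery depends only on the support and the signs [2, Theorem IV.4]. The rest of this section translates the theorem into the remaining forms given in [2].

Let $\tilde A=[A,-A]$, with columns $\tilde a_1,\dots,\tilde a_{2n}$. The standard form of (P1) is

$$
\min_{\tilde x}\ \mathbf 1^T\tilde x\quad\text{such that}\quad \tilde A\tilde x=y,\quad \tilde x\ge0. \tag{3}
$$

**Corollary III.1 (Standard form [2, Theorem IV.1]).** *A feasible point $\tilde x_0$ with support $T$ is the unique optimum of (3) if and only if the columns $\tilde a_j$, $j\in T$, are linearly independent and some $c$ satisfies*

$$
\tilde a_j^Tc=1\quad(j\in T),\qquad \tilde a_j^Tc<1\quad(j\notin T). \tag{4}
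$$

*Proof.* Each $\tilde x\ge0$ can be written uniquely as $(x^++w,\ x^-+w)$, where $x^\pm$ are the positive and negative parts of some $x\in\mathbb R^n$, and $w\ge0$. Then

$$
\tilde A\tilde x=Ax,\qquad \mathbf 1^T\tilde x=\|x\|_1+2\,\mathbf 1^Tw.
$$

Let $\tilde x_0$ correspond to $(x_0,w_0)$.

If $w_0\ne0$, both sides of the equivalence fail: $\tilde x_0$ is not optimal, and $T$ indexes a pair of opposite columns.

If $w_0=0$, then $\tilde x_0$ is the unique optimum exactly when $x_0$ is $\ell_1$-unique-optimal. The columns indexed by $T$ are $s_ja_j$, $j\in S$, so the two rank conditions agree. Condition (4) is (1) together with $m$ inequalities that read $-1<1$. Theorem I.1 now applies. ∎

From here on, $T$ indexes the signed atoms $s_ja_j$, $j\in S$, so the certificates are the solutions of (4). Since $|T|=m<2n$, at least one index lies outside $T$.

### A. Geometry on the polar polytope

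Let $P=\operatorname{conv}\{\tilde a_1,\dots,\tilde a_{2n}\}$. Its polar is $P^*=\{c:\tilde A^Tc\le\mathbf 1\}$, which we allow to be unbounded. A *face* of either set is the empty set, the whole set, or the subset on which a valid linear inequality holds with equality.

The signed support of $x_0$ selects the face

$$
F^*=\{c\in P^*:\tilde a_j^Tc=1\text{ for all }j\in T\}.
$$

We call $F^*$ *nondegenerate* if no further equality is forced on it, that is, if for each $j\notin T$ some $c_j\in F^*$ has $\tilde a_j^Tc_j<1$.

**Corollary III.2 (Dual face [2, Theorem IV.5]).** *The vector $x_0$ is $\ell_1$-unique-optimal if and only if $F^*$ is nondegenerate and has dimension $d-m$.*

*Proof.* A certificate can serve as every $c_j$. Conversely, as in [2], the mean of the $c_j$ is a certificate. So nondegeneracy is equivalent to the existence of a certificate.

When a certificate exists, $F^*$ contains a neighbourhood of it in the affine space $\{c:\tilde a_j^Tc=1,\ j\in T\}$. Hence $\dim F^*=d-\operatorname{rank}A_{\rm opt}$, and Theorem I.1 applies. ∎

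### B. Visualizing the construction

Take $a_1=(1,0)^T$, $a_2=(0,1)^T$ and $a_3=(\alpha,\alpha)^T$ with $\alpha>0$, and let $x_0=(1,1,0)^T$. The null vectors are $h=t(-\alpha,-\alpha,1)^T$, and along this line

$$
g=|t|-2\alpha t,\qquad f=\sqrt{1+t^2}-2\alpha t.
$$

The graph of $g$ is a tilted V. The graph of $f$ is a branch of a hyperbola with the arms of that V as asymptotes.

- If $\alpha<1/2$, both arms rise, and $f$ has a minimum where $t/\sqrt{1+t^2}=2\alpha$. There $\nabla f=(1,1,2\alpha)^T=A^Tc$, with certificate $c=(1,1)^T$.
- If $\alpha=1/2$, one arm is level and $f$ has no minimum. The representation $(0,0,2)^T$ ties with $x_0$.
- If $\alpha>1/2$, one arm falls. The representation $(0,0,1/\alpha)^T$ has smaller norm than $x_0$.

At $\alpha=1/2$ the face $F^*=\{(1,1)^T\}$ still has dimension $d-m=0$. So nondegeneracy cannot be dropped from Corollary III.2.

### C. Passing to the primal polytope

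The link between recovery and the faces of $P$ is due to Donoho [13]. Put $F=\operatorname{conv}\{\tilde a_j:j\in T\}$. We take $m\ge1$, since $x_0=0$ is always recovered.

**Corollary III.3 (Primal face [2, Theorem IV.6]).** *The vector $x_0$ is $\ell_1$-unique-optimal if and only if $F$ is an $(m-1)$-dimensional face of $P$ that contains no $\tilde a_j$ with $j\notin T$.*

*Proof.* If $c$ satisfies (4), then $c^Tv\le1$ on $P$, with equality exactly on $F$. So $F$ is a face containing no $\tilde a_j$ with $j\notin T$.

Conversely, let $F$ be such a face. It is neither empty nor all of $P$, so it is cut out by a valid inequality $c^Tv\le b$. Since $P=-P$, we have $|c^Tv|\le b$ on $P$, and $F\ne P$ then forces $b>0$. Thus $c/b$ satisfies (4).

Finally, when (4) holds, the $m$ points that generate $F$ lie in a hyperplane missing the origin. They are therefore linearly independent exactly when they are affinely independent, that is, when $\dim F=m-1$. Theorem I.1 applies. ∎

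When the $2n$ signed atoms are distinct vertices of $P$, as in the description of $P$ in [2], the clause about $j\notin T$ holds automatically. For general atoms it is needed. In the example above with $\alpha=1/2$, the set $F$ is an edge of $P$, but $a_3$ is its midpoint and uniqueness fails.

## IV. Conclusions

We have proved that the Fuchs Condition is necessary and sufficient for $\ell_1$-unique-optimality, for every real matrix, using only calculus and linear algebra. Uniqueness forces the smooth function $f$ to have a minimum on the null space, and the gradient at that minimum gives the equalities and the strict inequalities of the certificate together. The standard form and both polytope forms follow, again without any duality theorem.

## References

[1] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, no. 1, pp. 33–61, 1998.

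[2] M. D. Plumbley, "Polar polytopes and recovery of sparse representations," arXiv:cs/0510032, 2005.

[3] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, no. 6, pp. 1341–1344, 2004.

[4] Y.-B. Zhao, "RSP-based analysis for sparsest and least $\ell_1$-norm solutions to underdetermined linear systems," arXiv:1307.4579, 2013.

[5] H. Zhang, W. Yin, and L. Cheng, "Necessary and sufficient conditions of solution uniqueness in $\ell_1$ minimization," arXiv:1209.0652, 2012.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[7] S. Mousavi and J. Shen, "Solution uniqueness of convex piecewise affine functions based optimization with applications to constrained $\ell_1$ minimization," *ESAIM Control Optim. Calc. Var.*, vol. 25, art. 56, 2019.

[8] M. Grasmair, M. Haltmeier, and O. Scherzer, "Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization," *Comm. Pure Appl. Math.*, vol. 64, no. 2, pp. 161–182, 2011.

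[9] J. C. Gilbert, "On the solution uniqueness characterization in the L1 norm and polyhedral gauge recovery," *J. Optim. Theory Appl.*, vol. 172, pp. 70–101, 2017.

[10] J. M. Borwein and A. S. Lewis, *Convex Analysis and Nonlinear Optimization*, 2nd ed. Springer, 2006.

[11] L. C. G. Rogers, "Equivalent martingale measures and no-arbitrage," *Stochastics Stochastics Rep.*, vol. 51, pp. 41–49, 1994.

[12] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, "Deterministic edge-preserving regularization in computed imaging," *IEEE Trans. Image Process.*, vol. 6, no. 2, pp. 298–311, 1997.

[13] D. L. Donoho, "Neighborly polytopes and sparse solutions of underdetermined linear equations," Tech. Rep., Statistics Department, Stanford University, 2004.
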